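# The Shortest Experiment for Data-Driven Stabilisation of Linear Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many samples of one input-state trajectory are needed to stabilise an unknown cascade of $N\ge2$ discrete-time linear subsystems. For every stabilisable cascade and every initial state we give a formula for a threshold $T^*$, which may be infinite. With fewer than $T^*$ noise-free samples, no input yields a linear controller that stabilises all the cascades consistent with the data. With $T^*$ samples, almost every input does, and the gain is obtained by forwarding without further rank or spectral hypotheses. For a controllable cascade and almost every initial state, $T^*$ is the largest combined order of two adjacent subsystems, whatever the number of inputs. From rest, it exceeds $N$. The same threshold holds under sufficiently small noise, with a certificate that uses only the data and a noise bound. Finally, if the last subsystem has an eigenvalue of fixed modulus greater than one, the noise-to-signal ratio tolerated by linear time-invariant controllers decays exponentially in $N$.

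**Index Terms**—Cascade stabilisation, data-driven control, experiment design, forwarding, linear matrix inequalities.

## I. Introduction

The *cascade*

$$x_i(k+1)=A_ix_i(k)+B_ix_{i-1}(k),\qquad i=1,\dots,N, \tag{1}$$

with states $x_i(k)\in\mathbb R^{n_i}$ and input $x_0(k):=u(k)\in\mathbb R^{n_0}$, describes linear subsystems connected in series. When its matrices are known, it can be stabilised one subsystem at a time by forwarding [2], which solves a Sylvester equation at each stage.

When the matrices are unknown, the fundamental lemma [3] and the formulas of De Persis and Tesi [4] allow a trajectory to replace the model. Mao, Williams, Mylvaganam and Scarciotti [1] combined these ideas into a data-driven forwarding method. Their main result, [1, Theorem 12], stabilises (1) provided that the data satisfy three families of rank conditions and that certain spectra are disjoint. The rank conditions require at least

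$$T_{\min}=\max\Big\{\nu,\ n_0+\max_{1\le i\le N}n_i\Big\},\qquad \nu:=\max_{2\le i\le N}(n_{i-1}+n_i), \tag{2}$$

samples, a number that does not grow with $N$.

That theorem is conditional. As noted in [1, Remark 5], the input acts only on the first subsystem, and nothing guarantees the rank conditions downstream. It is also left open whether another method could use fewer samples. The noise analysis [1, Theorem 10] concerns $N=2$ and involves a condition that cannot be checked from data. In this article we find the exact number of samples and show that a random input attains it. In general, $T_{\min}$ samples turn out to be neither necessary nor sufficient.

*Shortest Experiments:* For an unstructured controllable system with $n$ states and $n_0$ inputs, online design achieves identification in $n+n_0$ samples [5]; see [6] for input-output data. Stabilisation can require less than identification [7]. Shakouri, van Waarde and Camlibel [8] ask how to generate the shortest stabilising experiment from a given initial state. They answer this for stabilisable unstructured systems whose trajectories from that state lie in a proper subspace. Peregudin and Dinh [9] prove that $n_0n+1$ is the shortest length of a predetermined input that robustly stabilises every controllable system from rest with exact state data. Prior knowledge is used for informativity analysis in [10] and for the design of identification experiments in [11]. The zero-one law of [12] shows that almost every input identifies an analytic system if one input does. To our knowledge, the shortest experiment for a cascade has not been determined.

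**Contributions.**

(I) For any linear system and initial state, we find the exact time at which a given part of the state data can reach full row rank (Lemma 2).

(II) For every stabilisable cascade with $N\ge2$, we determine the length $T^*$ of the shortest noise-free experiment that certifies a stabilising linear controller. When $T^*$ is finite, almost every input attains it (Theorem 6). A random input is thus as fast as an input designed with knowledge of the model.

(III) We show that $T^*=\nu$ for controllable cascades and almost every initial state, whereas $T^*>N$ from rest (Corollary 7). For $N=1$, in the case left open in [8], we find the shortest length and attain it within one sample without a model (Proposition 8).

(IV) We prove that $T^*$ remains the threshold under sufficiently small noise (Theorem 10), and we bound the admissible noise level (Theorem 11).

**Organisation.** Section II collects preliminaries. Section III studies the excitation obtainable from a fixed initial state. Section IV applies this to cascades, first without noise and then with noise, and gives an example. Section V concludes.

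**Notation.** We write $\operatorname{col}$ for vertical stacking, $\|\cdot\|$ for the Euclidean or spectral norm, $\lambda(M)$ for the spectrum, $\rho(M)$ for the spectral radius, and $M^\dagger$ for the Moore–Penrose inverse. Transposition does not conjugate. Real subspaces are complexified when needed. "Almost every" refers to Lebesgue measure. An experiment with $T$ samples yields

$$X_-=[x(0)\ \cdots\ x(T-1)],\qquad X_+=[x(1)\ \cdots\ x(T)],$$

and $U_-$, $X_{i,-}$, $X_{i,+}$ are defined in the same way, with $X_{0,-}:=U_-$.

## II. Preliminaries

### A. The Cascade and Its Data

Let $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$ and write (1) as

$$x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x^\circ. \tag{3}$$

Define $E_i$ by $E_ix=x_i$. For $i\ge2$, let $C_i:=\operatorname{col}(E_{i-1},E_i)$ and $p_i:=n_{i-1}+n_i$. Noise-free data satisfy

$$X_{i,+}=[B_i\ \ A_i]\,D_i,\qquad D_i:=\operatorname{col}(X_{i-1,-},X_{i,-}),\qquad i=1,\dots,N. \tag{4}$$

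Let $\mathcal R_t$ be the span of the states $x(k)$, $0\le k<t$, over all inputs. Thus $\mathcal R_0=\{0\}$, $\mathcal R_1=\operatorname{span}\{x^\circ\}$, and

$$\mathcal R_{t+1}=\mathcal R_1+A\mathcal R_t+\operatorname{Im}B=\operatorname{Im}[x^\circ\ \cdots\ A^tx^\circ\ \ B\ \cdots\ A^{t-1}B],\qquad t\ge1. \tag{5}$$

From $t=1$ onwards these spaces increase strictly until they become constant, and their limit is $\mathcal R_{n+1}$.

### B. Three Classical Facts

**(F1)** A subset of $\mathbb C^a$ is *constructible* if it is a finite Boolean combination of zero sets of polynomials. Its dimension is that of its Zariski closure. If $V$ is constructible and $f$ is a polynomial map, then $f(V)$ is constructible. If all nonempty fibres of $f|_V$ have dimension between $\alpha$ and $\beta$, then $\dim f(V)+\alpha\le\dim V\le\dim f(V)+\beta$ [13, Lectures 3 and 11].

**(F2)** (Pólya; see [14].) If $q$ is a monic real polynomial of positive degree, then $\{s\in\mathbb R:|q(s)|\le2\}$ has measure at most $4$.

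**(F3)** (Carathéodory; see [15].) If $q(z)=1+\sum_{k\ge1}q_kz^k$ has positive real part on the open unit disc, then $|q_k|\le2$ for all $k$.

## III. Excitation from a Fixed Initial State

In this section $(A,B)$ is any real pair and $x^\circ$ is fixed. We ask which linear relations can hold on the data. Some hold during the first $t$ steps whatever the input. They form the space

$$\mathcal K_t:=\{w\in\mathbb C^{n+n_0}: w^\top\operatorname{col}(x(k),u(k))=0\text{ for all }k<t\text{ and all inputs}\}.$$

Here $\mathcal K_0=\mathbb C^{n+n_0}$, and $\mathcal K_t=\{\operatorname{col}(c,0):c^\top\mathcal R_t=0\}$ for $t\ge1$. The next result shows that these spaces are the only obstruction. Its proof uses the standard method of counting dimensions on an incidence set.

**Lemma 1.** *Let $\mathcal Z\subset\mathbb C^{n+n_0}\setminus\{0\}$ be constructible and invariant under multiplication by nonzero complex scalars. Suppose that, for each $t=0,\dots,T$, the set $\mathcal Z\cap\mathcal K_t$ is empty or has dimension at most $T-t$. Then, for almost every input,*

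$$w^\top\operatorname{col}(X_-,U_-)\ne0\quad\text{for all }w\in\mathcal Z.$$

*Proof.* Allow complex inputs $\mathbf u=(u(0),\dots,u(T-1))\in\mathbb C^{n_0T}$. A nonempty set $\mathcal Z\cap\mathcal K_t$ contains a punctured line, so $\mathcal Z\cap\mathcal K_T=\emptyset$. Hence $\mathcal Z$ is the union of the sets $\mathcal Z_t:=\mathcal Z\cap(\mathcal K_t\setminus\mathcal K_{t+1})$, $0\le t<T$.

Fix $w=\operatorname{col}(c,d)\in\mathcal Z_t$ and set

$$f_k(\mathbf u):=w^\top\operatorname{col}(x(k),u(k))=c^\top A^kx^\circ+\sum_{j=0}^kh_{k-j}u(j),$$

where $h_0=d^\top$ and $h_l=c^\top A^{l-1}B$ for $l\ge1$. The functions $f_0,\dots,f_{t-1}$ vanish identically and $f_t$ does not. In particular, $h_l=0$ for $l<t$.

If $h_t=0$, then $f_t$ is a nonzero constant. If $h_t\ne0$, then for $k\ge t$ the last input appearing in $f_k$ is $u(k-t)$, with coefficient $h_t$. The linear parts of $f_t,\dots,f_{T-1}$ are then independent. In both cases, the common zero set of $f_0,\dots,f_{T-1}$ is empty or has dimension $n_0T-(T-t)$.

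By (F1), the constructible set

$$\{(w,\mathbf u):w\in\mathcal Z_t,\ w^\top\operatorname{col}(X_-,U_-)=0\}$$

has dimension at most $n_0T$. Every nonempty fibre of its projection onto $\mathbf u$ contains a punctured line. The image therefore has dimension at most $n_0T-1$, and lies in the zero set of a nonzero polynomial. The real points of that zero set have measure zero. Taking the union over $t$ completes the proof. ∎

For $C\in\mathbb R^{p\times n}$, define

$$\tau(C):=\sup\{t+p-\dim C\mathcal R_t\ :\ t\ge0,\ \dim C\mathcal R_t<p\}. \tag{6}$$

This number is finite exactly when $C\mathcal R_{n+1}=\mathbb R^p$. The term $t=0$ gives $\tau(C)\ge p$.

**Lemma 2.** *If $T<\tau(C)$, then $\operatorname{rank}CX_-<p$ for every input. If $T\ge\tau(C)$, then $\operatorname{rank}CX_-=p$ for almost every input.*

*Proof.* Write $r_t=\dim C\mathcal R_t$. If $T<\tau(C)$, there is $t$ with $r_t<p$ and $T<t+p-r_t$. The first $\min\{t,T\}$ columns of $CX_-$ lie in $C\mathcal R_t$. Hence $\operatorname{rank}CX_-\le r_t+\max\{T-t,0\}<p$.

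If $T\ge\tau(C)$, then $C$ has full row rank. Take $\mathcal Z=\{\operatorname{col}(C^\top\xi,0):\xi\in\mathbb C^p\setminus\{0\}\}$. The set $\mathcal Z\cap\mathcal K_t$ is empty if $r_t=p$, and otherwise has dimension $p-r_t\le T-t$. Lemma 1 applies. ∎

**Remark 1.** Lemma 2 does not use the cascade structure. Consider any network in which each node depends on a known set of states. The lemma gives the exact time at which all the local state data matrices can have full row rank.

## IV. Cascade Stabilisation

### A. Problem Formulation

Let $\mathcal S$ be the set of all cascades of dimensions $n_0,\dots,n_N$ that satisfy (4) for the recorded data. Adapting [7], we call the data *informative* if there is one causal linear controller

$$u(k)=\sum_{j=0}^kK_{k,j}\,x(j) \tag{7}$$

under which $x(k)\to0$ for every cascade in $\mathcal S$ and every initial state. This class includes dynamic and time-varying controllers. We prove the lower bound for the whole class and attain it with a static gain.

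**Assumption 1.** *The pair $(A,B)$ that generates the data is stabilisable.*

This assumption is necessary, because the true cascade belongs to $\mathcal S$. For $N\ge2$, the threshold that we shall establish is

$$\boxed{\,T^*:=\max_{2\le i\le N}\tau(C_i)\,} \tag{8}$$

### B. The Noise-free Problem

We first show what informative data must contain. Perturbing the model along the left kernel of the data is an idea of [7, Lemma 15].

**Lemma 3.** *If the data are informative, then $X_{1,-}$ and $D_2,\dots,D_N$ have full row rank.*

*Proof.* Suppose that $\xi=\operatorname{col}(\xi',\xi'')$ is real and satisfies $\xi^\top D_i=0$ for some $i$, with $\xi''\in\mathbb R^{n_i}\setminus\{0\}$, and with $\xi'=0$ if $i=1$. Define $w\in\mathbb R^n$ by $w^\top x=\xi'^\top x_{i-1}+\xi''^\top x_i$. Put $e:=E_i^\top\xi''/\|\xi''\|^2$, so that $w^\top e=1$. For every $s\in\mathbb R$, the pair $(A+s\,ew^\top,B)$ is a cascade in $\mathcal S$.

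Apply (7) to this cascade with initial state $e$. By induction, $x(k)$ is a polynomial in $s$ with leading term $s^ke$. Thus $q_k(s):=w^\top x(k)$ is monic of degree $k$. Informativity implies that each $s\in\mathbb R$ satisfies $|q_k(s)|\le2$ for all large $k$. By (F2) and Fatou's lemma, $\mathbb R$ would then have measure at most $4$. So no such $\xi$ exists.

For $i=1$, this says that $X_{1,-}$ has full row rank. Let $i\ge2$ and suppose that $X_{i-1,-}$ has full row rank. Any $\xi$ with $\xi^\top D_i=0$ has $\xi''=0$, and hence $\xi'=0$. Therefore $D_i$, and with it $X_{i,-}$, has full row rank. The claim follows by induction. ∎

Suppose now that these rank conditions hold. They determine $[B_i\ A_i]=X_{i,+}D_i^\dagger$ for $i\ge2$, but they need not determine the first subsystem. In the spirit of [4], set

$$H:=I-X_{1,-}^\dagger X_{1,-},\qquad \tilde A_1:=X_{1,+}X_{1,-}^\dagger,\qquad \tilde B_1:=X_{1,+}H.$$

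The *data cascade* $(\tilde A,\tilde B)$ is (1) with $(A_1,B_1)$ replaced by $(\tilde A_1,\tilde B_1)$, driven by an input $v\in\mathbb R^T$. Let $(\tilde A_{1:i},\tilde B_{1:i})$ denote its first $i$ subsystems, with state $x_{1:i}$. Given a gain $L_i$, write $F_i:=\tilde A_{1:i}+\tilde B_{1:i}L_i$.

The design below is the forwarding recursion of [1], applied to the data cascade. As in partial pole assignment [16], it acts only on the unstable modes, and this removes the spectral hypotheses.

1. Choose $L_1$ such that $F_1$ is Schur.
2. For $i=2,\dots,N$, let the rows of $W_i$ be a real basis of the left invariant subspace of $A_i$ for the eigenvalues with $|\lambda|\ge1$, so that $W_iA_i=S_iW_i$. Solve
$$\Upsilon_iF_{i-1}-S_i\Upsilon_i=W_iB_i\,[\,0\ \ I_{n_{i-1}}]. \tag{9}$$
Choose $K_i$ such that $S_i-\Upsilon_i\tilde B_{1:i-1}K_i$ is Schur, and set $L_i:=[L_{i-1}-K_i\Upsilon_i\ \ \ K_iW_i]$. If $A_i$ is already Schur, set $L_i:=[L_{i-1}\ \ 0]$.
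3. Return
$$K:=U_-\big(X_{1,-}^\dagger E_1+HL_N\big). \tag{10}$$

**Lemma 4.** *Suppose that $X_{1,-},D_2,\dots,D_N$ have full row rank and that the data cascade is stabilisable. Then all the steps can be carried out, and $u=Kx$ gives every cascade in $\mathcal S$ the same Schur closed-loop matrix $F_N$.*

*Proof.* Apply $u=U_-(X_{1,-}^\dagger x_1+Hv)$ to a cascade in $\mathcal S$. Since $X_{1,-}H=0$,

$$A_1x_1+B_1u=(A_1X_{1,-}+B_1U_-)(X_{1,-}^\dagger x_1+Hv)=\tilde A_1x_1+\tilde B_1v.$$

Every cascade in $\mathcal S$ thus becomes the data cascade, and (10) yields the closed-loop matrix $F_N$.

Each pair $(\tilde A_{1:i},\tilde B_{1:i})$ is stabilisable, because a left eigenvector violating the Hautus test could be padded with zeros. In particular, $L_1$ exists.

Assume that $F_{i-1}$ is Schur. If $A_i$ is Schur, then $F_i$ is Schur by triangularity. Otherwise $F_{i-1}$ and $S_i$ have disjoint spectra, so (9) has a unique solution. Put $v=L_{i-1}x_{1:i-1}+v'$ and $\zeta=W_ix_i-\Upsilon_ix_{1:i-1}$. By (9),

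$$\zeta(k+1)=S_i\zeta(k)-\Upsilon_i\tilde B_{1:i-1}v'(k).$$

The map $x_{1:i}\mapsto\zeta$ is onto. This system is therefore a quotient of a stabilisable system, and $K_i$ exists.

With $v'=K_i\zeta$ we obtain $\zeta\to0$, then $x_{1:i-1}\to0$, and then $W_ix_i\to0$. The remaining modes of $x_i$ are stable and are driven by $x_{i-1}$, so they also converge to zero. Hence $F_i$ is Schur. ∎

It remains to show that the data cascade is stabilisable. This is not automatic, since the data may be too short to explore all the input directions. Define

$$\mathcal E_\lambda:=\{\eta=\operatorname{col}(\eta_1,\dots,\eta_N)\in\mathbb C^n:\ \eta^\top(A-\lambda I)E_j^\top=0\text{ for }j=2,\dots,N\}.$$

**Lemma 5.** *Suppose that Assumption 1 holds, that $E_1\mathcal R_{n+1}=\mathbb R^{n_1}$, and that $T\ge n_1+n_2$ (with $n_2:=1$ if $N=1$). Then, for almost every input,*

$$\eta^\top(X_+-\lambda X_-)\ne0\quad\text{for all }|\lambda|\ge1\text{ and }\eta\in\mathcal E_\lambda\setminus\{0\}. \tag{11}$$

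*If (11) holds and $X_{1,-},D_2,\dots,D_N$ have full row rank, then the data cascade is stabilisable.*

*Proof.* Let $\Lambda$ be $\mathbb C$ with the eigenvalues of $A$ of modulus less than one removed. Put $w(\lambda,\eta):=[A-\lambda I\ \ B]^\top\eta$, so that

$$w(\lambda,\eta)^\top\operatorname{col}(x(k),u(k))=\eta^\top\big(x(k+1)-\lambda x(k)\big).$$

For $\lambda\in\Lambda$, Assumption 1 implies that $w(\lambda,\eta)=0$ only if $\eta=0$. For $\eta\in\mathcal E_\lambda$, the vector $w(\lambda,\eta)$ has nonzero entries only in the positions of $x_1$ and $u$.

*(Size of $\mathcal E_\lambda$.)* The equations defining $\mathcal E_\lambda$ say that $\operatorname{col}(\eta_2,\dots,\eta_N)$ lies in the left eigenspace, for $\lambda$, of the state matrix of subsystems $2,\dots,N$. Let $g_\lambda$ be the dimension of that eigenspace. Then $\dim\mathcal E_\lambda=n_1+g_\lambda$, and $g_\lambda=0$ if $\lambda\notin\lambda(A)$ or $N=1$.

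If $\eta\in\mathcal E_\lambda$ has $\eta_1=0$ and $\eta_2=0$, then $w(\lambda,\eta)=0$. Hence $g_\lambda\le n_2$ for $\lambda\in\Lambda$.

*(Relations lasting $t$ steps.)* For $\lambda\in\Lambda$, let $\mathcal E_{\lambda,t}:=\{\eta\in\mathcal E_\lambda:w(\lambda,\eta)\in\mathcal K_t\}$. We claim that

$$\mathcal E_{\lambda,t}=\{0\}\quad\text{or}\quad\dim\mathcal E_{\lambda,t}\le n_1+g_\lambda-t. \tag{12}$$

This is clear for $t=0$. Let $t\ge1$ and $\mathcal P_s:=E_1\mathcal R_s$. If $\mathcal P_t$ is the whole space, then $\eta\in\mathcal E_{\lambda,t}$ forces $w(\lambda,\eta)=0$, and so $\eta=0$.

Suppose instead that $\mathcal P_t$ is a proper subspace. The spaces $\mathcal P_s$ obey the recursion (5) for the first subsystem, and their limit is the whole space. The inclusions $\mathcal P_1\subset\dots\subset\mathcal P_{t+1}$ are therefore strict. Let $\mathcal V$ be the span of $x_1(k+1)-\lambda x_1(k)$ over $k<t$ and all inputs. Induction on $k$ gives $\mathcal P_1+\mathcal V=\mathcal P_{t+1}$, so $\dim\mathcal V\ge t$.

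If $\eta\in\mathcal E_{\lambda,t}$ has $\eta_2=\dots=\eta_N=0$, then $\eta_1^\top\mathcal V=0$. Such vectors form a space of dimension at most $n_1-t$, and this space has codimension at most $g_\lambda$ in $\mathcal E_{\lambda,t}$. This proves (12).

*(Application of Lemma 1.)* The set

$$\mathcal Z:=\{w(\lambda,\eta):\lambda\in\Lambda,\ \eta\in\mathcal E_\lambda\setminus\{0\}\}$$

is constructible, is invariant under scaling, and does not contain $0$. Its intersection with $\mathcal K_t$ is the image of the pairs $(\lambda,\eta)$ with $\eta\in\mathcal E_{\lambda,t}\setminus\{0\}$.

By (12) and (F1), the pairs with $\lambda\notin\lambda(A)$ form a set that is empty or has dimension at most $1+n_1-t$. Each of the finitely many other values of $\lambda$ contributes a set that is empty or has dimension at most $n_1+n_2-t$. Both bounds are at most $T-t$, so Lemma 1 gives (11).

*(Stabilisability.)* Suppose that $\eta^\top[\tilde A-\lambda I\ \ \tilde B]=0$ with $|\lambda|\ge1$. The block columns $2,\dots,N$ of $\tilde A$ and $A$ coincide, so $\eta\in\mathcal E_\lambda$. Moreover, $X_{1,+}=\tilde A_1X_{1,-}+\tilde B_1$, and hence $X_+=\tilde AX_-+\tilde B$. It follows that $\eta^\top(X_+-\lambda X_-)=0$, and (11) gives $\eta=0$. The Hautus test completes the proof. ∎

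We can now state the main result.

**Theorem 6.** *Consider the cascade (1) with $N\ge2$, noise-free data, and any initial state $x^\circ$. Suppose that Assumption 1 holds, and let $T^*$ be given by (8).*

*(i) If $T<T^*$, then no input produces informative data.*

*(ii) If $T\ge T^*$, then for almost every input the gain (10) is well defined and renders every cascade in $\mathcal S$ asymptotically stable.*

*Proof.* *(i)* We have $T<\tau(C_i)$ for some $i\ge2$. By Lemma 2, $D_i=C_iX_-$ does not have full row rank for any input. By Lemma 3, the data are not informative.

*(ii)* By Lemma 2, the matrices $D_2,\dots,D_N$, and hence $X_{1,-}$, have full row rank for almost every input. Since $\tau(C_2)\le T$, we have $T\ge n_1+n_2$ and $E_1\mathcal R_{n+1}=\mathbb R^{n_1}$. By Lemma 5, the data cascade is stabilisable for almost every input. Lemma 4 gives the claim. ∎

**Remark 2.** The experimenter does not need to know $T^*$. Draw the inputs independently from any distribution with a density, and stop as soon as $D_2,\dots,D_N$ have full row rank. If $T^*<\infty$, then with probability one this rule stops at $T=T^*$ and the design succeeds.

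**Remark 3.** Randomisation cannot be dispensed with. Take $N=2$, scalar subsystems, $B_1=B_2=1$, and $x^\circ=\operatorname{col}(1,1)$. Then $T^*=2$ for all $A_1,A_2$, and $\det D_2=A_2+1-A_1-u(0)$ for $T=2$. A deterministic rule must choose $u(0)$ from $x^\circ$ alone, so it fails to attain $T^*$ for some $A_2$.

### C. The Value of the Threshold

**Corollary 7.** *Let $N\ge2$.*

*(i) If $T^*$ is finite, then $\nu\le T^*\le n+1$. It is finite for every $x^\circ$ if $(A,B)$ is controllable.*

*(ii) If $(A,B)$ is controllable, then $T^*=\nu$ for almost every $x^\circ$.*

*(iii) If $x^\circ=0$, then $T^*\ge\max_{2\le i\le N}(i-1+n_{i-1}+n_i)$. Equality holds if every $B_i$ has full row rank.*

*Proof.* Write $r_{i,t}=\dim C_i\mathcal R_t$.

*(i)* The lower bound and the finiteness follow from (6). If $T^*<\infty$ and $r_{i,t}<p_i$, then $\mathcal R_t\ne\mathcal R_{n+1}$, so $\dim\mathcal R_t\ge t-1$. Hence

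$$p_i-r_{i,t}\le\dim\mathcal R_{n+1}-\dim\mathcal R_t\le n-t+1.$$

*(ii)* Fix $i\ge2$. By controllability, $\xi^\top C_i(\lambda I-A)^{-1}B$ is a nonzero rational function for each $\xi\ne0$. We can therefore choose successively distinct real numbers $\lambda_j\notin\lambda(A)$ and vectors $v_j$, $j=1,\dots,p_i$, such that the vectors $y_j:=C_i(\lambda_jI-A)^{-1}Bv_j$ are independent. The signals

$$u(k)=\sum_j\lambda_j^kv_j,\qquad x(k)=\sum_j\lambda_j^k(\lambda_jI-A)^{-1}Bv_j$$

satisfy the dynamics. For $T=p_i$, they make $D_i$ the product of $[y_1\ \cdots\ y_{p_i}]$ and an invertible Vandermonde matrix. With this input fixed, $\det D_i$ is thus a nonzero polynomial in $x^\circ$. By Lemma 2, $\tau(C_i)=p_i$ for almost every $x^\circ$.

*(iii)* From rest, $x_j(k)=0$ for $k<j$, and $x_j(j)=B_j\cdots B_1u(0)$. Hence $r_{i,t}=0$ for $t\le i-1$, which gives the lower bound. If every $B_j$ has full row rank, then $r_{i,i}=n_{i-1}$ and $r_{i,i+1}=p_i$. The only remaining term in (6) is $i+n_i$, which is at most $i-1+p_i$. ∎

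**Remark 4.** Compare these values with (2). For a controllable cascade and almost every initial state, $\nu$ samples are necessary and sufficient. This is strictly fewer than $T_{\min}$ whenever $n_0+\max_in_i>\nu$. From rest, no method can use a number of samples that is independent of $N$. For the dimensions $n_0=\dots=n_N=4$ used in [1], the two cases give exactly $8$ and at least $N+7$ samples.

The same lemmas give the benchmark for a system without structure.

**Proposition 8.** *Let $N=1$. Suppose that Assumption 1 holds and that $\mathcal R_{n+1}=\mathbb R^n$. The shortest informative experiment has length $n$ if $x^\circ\ne0$, and $n+1$ if $x^\circ=0$. In both cases, almost every input of length $n+1$ is informative.*

*Proof.* The strict growth in (5) gives $\tau(I)=n$ if $x^\circ\ne0$, and $\tau(I)=n+1$ if $x^\circ=0$. Lemmas 2 and 3 yield the lower bounds. Lemmas 2, 4 and 5 yield the last claim.

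Let $x^\circ\ne0$ and $T=n$. Some input makes $X_-$ invertible, and then $x^\circ$ is a cyclic vector of $A+BK$ for $K=U_-X_-^{-1}$. The gains with this property form a nonempty Zariski-open set. The stabilising gains form a nonempty open set, so the two sets meet. Run the experiment with $u=Kx$ for a gain in both. Every system in $\mathcal S$ then has the Schur closed-loop matrix $X_+X_-^{-1}$ under this gain. ∎

The case $\mathcal R_{n+1}=\mathbb R^n$ is the one left open in [8, Section 5]. The prior knowledge of stabilisability assumed there does not affect informativity in this case [8, Proposition 12 and Lemma 13].

### D. Stabilisation from Noise-corrupted Data

Now allow additive process noise in (1) and additive measurement noise on the states, as in [1]. Bars denote measured data, with $\bar X_{0,-}=U_-$. We assume that a number $\varepsilon\ge0$ is known such that

$$\|R_i\|\le\varepsilon,\qquad R_i:=[B_i\ \ A_i]\bar D_i-\bar X_{i,+},\qquad i=1,\dots,N. \tag{13}$$

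Let $\mathcal S_\varepsilon$ be the set of cascades satisfying (13). Consider the following linear matrix inequality (LMI) in $P=P^\top\in\mathbb R^{n\times n}$ and $Q_i\in\mathbb R^{T\times n}$:

$$\bar X_{1,-}Q_1=E_1P,\qquad\bar D_iQ_i=C_iP\ \ (i\ge2),\qquad
\begin{bmatrix}P-\varepsilon^2I&M&0\\ M^\top&P&Q^\top\\0&Q&I\end{bmatrix}\succ0, \tag{14}$$

where $Q:=\operatorname{col}(Q_1,\dots,Q_N)$ and $M:=\operatorname{col}(\bar X_{1,+}Q_1,\dots,\bar X_{N,+}Q_N)$. This is a stage-by-stage version of the robust designs in [4], [17]. What is new is its feasibility at the shortest length.

Put $K:=U_-Q_1P^{-1}$ and $R:=\operatorname{diag}(R_1,\dots,R_N)$. For every cascade in $\mathcal S_\varepsilon$, the equalities in (14) give

$$(A+BK)P=M+RQ,\qquad\|R\|\le\varepsilon. \tag{15}$$

**Lemma 9.** *Let $(A,B)\in\mathcal S_\varepsilon$. Suppose that $G=\operatorname{col}(G_1,\dots,G_N)$ satisfies $\bar X_{1,-}G_1=E_1$ and $\bar D_iG_i=C_i$ for $i\ge2$, and that $F:=A+BU_-G_1$ is Schur. Let $P_0$ solve $P_0=FP_0F^\top+I$, and put $\mu:=\|G\|\,\|P_0\|$. If $6\varepsilon\mu\le1$, then (14) is feasible.*

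*Proof.* Take $P=\theta P_0$ and $Q=GP$, with $\theta=1/(8\mu^2)$. The equalities in (14) hold, and $M=FP-RQ$ by (15). At $\operatorname{col}(a,b,c)$, the quadratic form of the matrix in (14) equals

$$\theta\omega-\varepsilon^2\|a\|^2-2a^\top RQb-\|Qb\|^2+\|c+Qb\|^2,$$

where $\omega:=\|a\|^2+(b+F^\top a)^\top P_0(b+F^\top a)$.

We have $2a^\top RQb\le\varepsilon^2\|a\|^2+\|Qb\|^2$. Since $FP_0F^\top\preceq P_0$ and $\|P_0\|\ge1$, we also have $b^\top P_0b\le2\|P_0\|\omega$, and so $\|Qb\|^2\le2\theta^2\mu^2\omega$. The form is therefore at least

$$(\theta-4\theta^2\mu^2-2\varepsilon^2)\,\omega+\|c+Qb\|^2\ \ge\ \Big(\frac1{16}-\frac1{18}\Big)\frac{\omega}{\mu^2}+\|c+Qb\|^2,$$

which is positive definite. ∎

**Theorem 10.** *Let $N\ge2$.*

*(i) If (14) is feasible, then $K=U_-Q_1P^{-1}$ makes $A+BK$ Schur for every cascade in $\mathcal S_\varepsilon$. The closed loop is input-to-state stable with respect to process and measurement noise.*

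*(ii) Suppose that Assumption 1 holds and that $T\ge T^*$. For almost every input there is $\varepsilon_0>0$ such that (14) is feasible whenever all noise samples have norm at most $\varepsilon_0$ and (13) holds with $\varepsilon\le\varepsilon_0$.*

*(iii) If $T<T^*$, then, for every input and every $\varepsilon\ge0$, the zero noise realisation gives data for which no controller (7) stabilises all of $\mathcal S_\varepsilon$.*

*Proof.* *(i)* Evaluate the quadratic form in (14) at $\operatorname{col}(a,b,R^\top a)$ and use $\|R^\top a\|\le\varepsilon\|a\|$. By (15), this gives

$$\begin{bmatrix}P&(A+BK)P\\P(A+BK)^\top&P\end{bmatrix}\succ0,$$

so $A+BK$ is Schur. Both noises enter the closed loop additively, which gives input-to-state stability.

*(ii)* Take an input for which the noise-free data satisfy the hypotheses of Lemma 4. By the proof of Theorem 6, almost every input has this property. Fix the resulting $L_N$ and set

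$$G_1=\bar X_{1,-}^\dagger E_1+(I-\bar X_{1,-}^\dagger\bar X_{1,-})L_N,\qquad G_i=\bar D_i^\dagger C_i\quad(i\ge2).$$

Near zero noise, $\bar X_{1,-},\bar D_2,\dots,\bar D_N$ keep full row rank. Thus $G$ satisfies the equalities of Lemma 9 and depends continuously on the noise. At zero noise, $F=F_N$ is Schur. Hence $F$ remains Schur and $\mu$ remains bounded for small noise, and Lemma 9 applies for small $\varepsilon$.

*(iii)* For these data $\mathcal S\subset\mathcal S_\varepsilon$, so Theorem 6(i) applies. ∎

The level $\varepsilon_0$ depends on the cascade and on the experiment. The next result shows how small the noise has to be. Exponential obstructions to learning a stabiliser are known for specially constructed families [18], [19]. The bound in (i) below applies to every cascade, and its proof adapts Tannenbaum's gain margin argument [20].

**Theorem 11.** *(i) Suppose that the true cascade belongs to $\mathcal S_{\varepsilon/2}$, with $\varepsilon>0$. If one finite-dimensional linear time-invariant controller makes the closed-loop matrix Schur for every cascade in $\mathcal S_\varepsilon$, then*

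$$\varepsilon\,\|A_i^{\,i-1}\|\le8\,i\,\|\bar X_{i,-}\|,\qquad i=1,\dots,N. \tag{16}$$

*(ii) Suppose that the true cascade belongs to $\mathcal S_\varepsilon$, that every $B_i$ has full row rank, and that $\|A_i\|,\|B_i\|,\|B_i^\dagger\|\le\kappa$. Suppose also that $\bar D_i\bar D_i^\top\succeq\sigma^2I$ for $i=1,\dots,N$, with $\sigma>0$. Then (14) is feasible whenever*

$$\varepsilon\le\frac{\sigma}{9n\,(2\kappa)^{9N}}. \tag{17}$$

*Proof.* *(i)* Let $\delta>0$ satisfy $\delta\|\bar X_{i,-}\|\le\varepsilon/2$. Choose unit vectors $a,b$ with $b^\top A_i^{i-1}a=\|A_i^{i-1}\|$. Replacing $A_i$ by $A_i+s\,ab^\top$, with $|s|\le\delta$, gives a cascade in $\mathcal S_\varepsilon$.

Let $\mathcal F$ be the closed-loop matrix of the true cascade, including the controller states. Let $\hat a,\hat b$ be $a,b$ placed in the position of $x_i$ and padded with zeros. The function $h(z):=z\,\hat b^\top(I-z\mathcal F)^{-1}\hat a$ is analytic on the unit disc, where

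$$\det\big(I-z(\mathcal F+s\,\hat a\hat b^\top)\big)=\det(I-z\mathcal F)\,\big(1-s\,h(z)\big)\ne0.$$

Taking $s\in[-\delta,0)$ shows that $1+\delta h$ omits $(-\infty,0]$. Its principal square root $q$ therefore satisfies (F3). The coefficient of $z^i$ in $\delta h=q^2-1$ has modulus at most $4+4(i-1)=4i$.

That coefficient is $\delta\,\hat b^\top\mathcal F^{i-1}\hat a$. From the initial state $\hat a$, the input cannot reach $x_i$ before time $i$, so the coefficient equals $\delta\|A_i^{i-1}\|$. Taking the supremum over $\delta$ gives (16).

*(ii)* Note that $\kappa\ge1$ and $\|A\|\le2\kappa$. Take an initial state of unit norm, and let $x^f$ be its response to zero input. Set $x_N(k)=x_N^f(k)$ for $k<N$ and $x_N(k)=0$ for $k\ge N$. Then, for $i=N,\dots,1$, define

$$x_{i-1}(k)=\begin{cases}x^f_{i-1}(k),&k<i-1,\\ B_i^\dagger\big(x_i(k+1)-A_ix_i(k)\big),&k\ge i-1.\end{cases}$$

With $u=x_0$, this is a trajectory of (1) from the given state, and it vanishes for $k\ge N$. The free response is bounded by $(2\kappa)^N$ up to time $N$. Each step of the recursion increases the bound by a factor of at most $2\kappa^2$. Hence

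$$\sum_{k\ge0}\big(\|x(k)\|^2+\|u(k)\|^2\big)\le N(N+1)(4\kappa^3)^{2N}\le J:=(2\kappa)^{6N}.$$

The linear quadratic regulator $K$ for this cost makes $F=A+BK$ Schur and has cost at most $J$ from every unit initial state. It follows that

$$1+\|K\|^2\le J,\qquad \|P_0\|\le\operatorname{tr}P_0=\sum_{k\ge0}\sum_{j=1}^n\|F^ke_j\|^2\le nJ,$$

where the $e_j$ are the coordinate vectors. Take $G_1=\bar D_1^\dagger\operatorname{col}(K,E_1)$ and $G_i=\bar D_i^\dagger C_i$ for $i\ge2$. Then $U_-G_1=K$ and $\|G\|^2\le(2+\|K\|^2)/\sigma^2\le2J/\sigma^2$. Thus $6\mu\le9nJ^{3/2}/\sigma$, and Lemma 9 applies. ∎

**Remark 5.** If $\rho(A_N)>1$, then (16) gives

$$\varepsilon/\|\bar X_{N,-}\|\le8N\rho(A_N)^{1-N},$$

however long the experiment is. A long cascade may thus need only $\nu$ samples, while a time-invariant design needs a number of accurate digits that grows linearly with $N$. For the cascades in (ii), an exponentially small ratio $\varepsilon/\sigma$ is also sufficient. The two exponents do not match.

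### E. Illustrative Example

Consider $N\ge2$ scalar subsystems and any number $n_0$ of inputs, with

$$A_i=2\ \ (i\ge1),\qquad B_1=[1\ 0\ \cdots\ 0],\qquad B_i=1\ \ (i\ge2).$$

The count (2) is $T_{\min}=n_0+1$. The exact threshold depends on the initial state.

- For $x^\circ=\operatorname{col}(1,0,1,0,\dots)$, the vectors $C_ix(0)$ and $C_ix(1)$ are independent for every $i\ge2$. Hence $T^*=2$, for all $N$ and $n_0$.
- For $x^\circ=\operatorname{col}(1,\dots,1)$, we have $x_i(k)=3^k$ for $k<i$. Thus $\dim C_i\mathcal R_t=1$ for $1\le t<i$, and $\dim C_i\mathcal R_i=2$. Hence $T^*=N$, although no subsystem is at rest.
- For $x^\circ=0$, Corollary 7(iii) gives $T^*=N+1$.

In the first case, the two noise-free samples satisfy $\|X_{N,-}\|\le\sqrt5$. By (16), a time-invariant controller can be certified from them only if $\varepsilon\le16\sqrt5\,N\,2^{-N}$. For $N=40$, this is less than $2\times10^{-9}$.

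## V. Conclusion

We have determined the shortest experiment that certifies a stabilising linear controller for a stabilisable cascade from a given initial state. Whenever such an experiment exists, almost every input attains its length, and forwarding yields the gain without rank or spectral hypotheses. The same length suffices under small enough noise. For time-invariant controllers, an unstable subsystem far from the input makes the admissible noise-to-signal ratio exponentially small. The exact exponent of this decay, and the shortest stabilising experiment for general interconnection graphs, are not determined here.
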